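# Limits of Shapley Value Approximation by $k$-Additive Least Squares in Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley values can be approximated by fitting a $k$-additive surrogate game with Shapley kernel weights. We determine how much is gained by raising $k$ when the game is monotone with values in $[0,1]$ and the fit matches the empty and the grand coalition. One further degree lowers the optimal objective value by $O(1/k)$. For $n$ players and $k<n/2$, the worst-case objective value is $\Theta(\log(1+n/k^2))$. We then fit the surrogate to $T$ independent, importance-weighted coalitions. For $k\le\sqrt n$, a single game forces a first-order mean squared error of $\Omega(1/(kT))$ under every sampling distribution. Drawing size $a$ with probability proportional to $(a(n-a))^{-3/4}$ attains this rate on all such games, with a constant independent of $n$. The two customary distributions lose logarithmic factors in $n$.

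## 1 Introduction

Additive explanations divide a model's prediction or performance among features or data points. Viewing these entities as players in a cooperative game leads to the Shapley value (Shapley 1953). Since its computation involves all $2^n$ coalitions, it is usually estimated from a sample.

Pelegrina, Kolpaczki, and Hüllermeier (2025) estimate it by fitting a $k$-additive surrogate game. They prove for $k\le3$ that the fit to all coalitions has the correct Shapley values, and this is now known for every $k$ (Fumagalli, Witter, and Musco 2026). Correctness therefore does not distinguish between degrees. The purpose of a larger $k$ is a closer fit and, through it, a smaller sampling error. Pelegrina et al. study this effect experimentally and suggest choosing $k$ at the elbow of the curve of fitting errors.

This leaves open how far the method can be improved through $k$ and through the sampling distribution. We answer the question for monotone games. These include voting games and the total correlation games of the original experiments.

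**Contribution.** For normalized monotone games, and fits that match the empty and the grand coalition, we prove the following.

- Raising the degree from $k$ to $k+1$ gains $O(1/k)$, which is sharp for $k\le\sqrt n$. The worst-case objective value is of order $\log(1+n/k^2)$ for $k<n/2$ (Theorem 4.1).
- Averaged over coalition sizes, the same fit has squared error $O(1/k)$ for any number of players (Theorem 4.2).
- With independent, importance-weighted samples and $k\le\sqrt n$, the best achievable worst-case first-order error is $\Theta(1/(kT))$. We give an optimal sampling distribution and finite-budget versions of both bounds (Theorem 4.3 and Corollary 4.4).
- Without importance weights, as in the original algorithm with border sampling and $k\le4$, a constant error can persist through $2^{0.8n}$ evaluations (Proposition 5.2).

## 2 Related Work

The least squares characterization of Charnes et al. (1988) underlies *KernelSHAP* (Lundberg and Lee 2017). Its extension to degree $k$ appears in *Faith-Shap* (Tsai, Yeh, and Ravikumar 2023), *SVA*$k_{\text{ADD}}$ (Pelegrina et al. 2025), and *PolySHAP* (Fumagalli, Witter, and Musco 2026). The leverage score guarantees of Musco and Witter (2025) and of *PolySHAP* are relative to the residual of the exact fit. Closest to our work, Liu et al. (2026) express the first-order error of such estimators through this residual and the sampling distribution, with non-asymptotic remainder bounds. Lemma 3.2 is a version of their expansion. These results leave the residual as an unknown quantity, and our contribution is to determine its dependence on $k$.

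Size distributions proportional to $(a(n-a))^{-\beta}$ are well established. The Shapley kernel has $\beta=1$, *PolySHAP* recommends $\beta=0$, and Li and Yu (2024) use $\beta=1/2$. Chen et al. (2025) study the family for additive fits. Uribarri and Matakos (2026) determine the cost of exact Shapley values when the game itself is $k$-additive, which we do not assume.

Under the uniform distribution on coalitions, degree $O(\sqrt n/\varepsilon)$ approximates monotone functions within squared error $\varepsilon$ (Bshouty and Tamon 1996). Under uniformly distributed sizes, their total influence is at most one (see Kalai and Lifshitz 2025; Banakh and Michno 2026). This readily gives error $O(1/k)$ if a different polynomial may be chosen for each inclusion probability. Our problem concerns a single polynomial, prescribed by the Shapley kernel. The proof adapts Sonin's energy argument for Legendre polynomials (Szegő 1975, Chapter 7) to set functions.

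## 3 Monotone Games and $k$-Additive Fits

Throughout, $N=\{1,\dots,n\}$ with $n\ge4$, $k\geq 1$, and $a=|A|$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants only.

### 3.1 The Exact Fit

A *capacity* is a game $\nu:2^N\to[0,1]$ that is monotone under inclusion, with $\nu(\emptyset)=0$ and $\nu(N)=1$. Every nonconstant monotone game can be normalized in this way. The *unanimity game* is the capacity $\mathbf 1[A=N]$. We write $\phi(\nu)$ for the vector of Shapley values.

A game is *$k$-additive* if it is a polynomial of degree at most $k$ in the indicator vector of the coalition (Grabisch 1997). Sums over $A$ run over $0<a<n$, and $\operatorname{avg}_a$ is the average over coalitions of size $a$. We use the weights of Pelegrina et al., divided by $n-1$:
$$w_A=\frac1{(n-1)\binom{n-2}{a-1}}=\int_0^1p^{a-1}(1-p)^{n-a-1}\,dp,\qquad \binom na w_A=\frac n{a(n-a)}.$$

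**Definition 3.1.** The *fit* $\nu_k$ minimizes $\sum_Aw_A(\nu(A)-g(A))^2$ over $k$-additive games $g$ with $g(\emptyset)=\nu(\emptyset)$ and $g(N)=\nu(N)$. Its residual is $r_k=\nu-\nu_k$, and the minimum is $R_k(\nu)$.

Pelegrina et al. first constrain only $g(N)-g(\emptyset)$, and then impose both constraints when solving the problem (their Appendix B.1). We use the latter version, which is also that of *Faith-Shap* and *PolySHAP*.

### 3.2 The Sampled Fit

Let $\mu$ be a distribution with full support on $\{A:0<a<n\}$. Draw $A_1,\dots,A_T$ independently from $\mu$ and minimize
$$\sum_{t=1}^T\frac{w_{A_t}}{\mu_{A_t}}\big(\nu(A_t)-g(A_t)\big)^2$$
under the constraints of Definition 3.1. Let $\hat\phi$ be the Shapley values of a minimizer. The mean squared error (MSE) is $\frac1n\mathbb E\|\hat\phi-\phi\|^2$. Put
$$V_k(\nu,\mu)=\sum_A\frac{w_A^2}{\mu_A}\,\frac{a(n-a)}{n^2}\,r_k(A)^2,\qquad Q=\sum_{j\le k}\binom nj,\qquad \mu_*=\min_A\binom na\mu_A.\tag{1}$$
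We call $V_k/T$ the *first-order MSE*, for the following reason.

**Lemma 3.2.** There is an average $\bar X$ of $T$ independent, identically distributed, centered vectors with $\frac1n\mathbb E\|\bar X\|^2=V_k/T$ and the following property. If $\varepsilon,\delta\in(0,1]$ and $T\ge16Q^3/(\varepsilon^2\delta^2\mu_*)$, then with probability at least $1-\delta$,
$$\tfrac1n\|\hat\phi-\phi-\bar X\|^2\le\varepsilon^2V_k/T.$$

See Appendix C for the proof. For $\beta\in[0,1]$, let $\mu^\beta$ draw size $a$ with probability proportional to $(a(n-a))^{-\beta}$, and then a uniform coalition of that size. These distributions have $\mu_*\ge n^{-2}$, so the lemma applies at budgets polynomial in the number $Q$ of parameters.

## 4 Limits of the $k$-Additive Approach

### 4.1 The Value of the Optimization Problem

We begin with the curve $k\mapsto R_k$ inspected by the elbow heuristic.

**Theorem 4.1.**

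(a) Every capacity satisfies $R_k-R_{k+1}\lesssim1/k$. The unanimity game satisfies $R_k-R_{k+1}\gtrsim1/k$ for all $k\le\sqrt n$.

(b) For $1\le k<n/2$,
$$\max_{\nu\text{ capacity}}R_k(\nu)\asymp\log\Big(1+\frac n{k^2}\Big).$$

Part (a) holds for each individual degree, so no capacity can concentrate a large gain in one step at high degree.

### 4.2 A Guarantee Independent of the Number of Players

The large objective values in Theorem 4.1 come from coalitions that are nearly empty or nearly full. Once these receive less weight, the error of the same fit is small for every $n$.

**Theorem 4.2.** Every capacity satisfies
$$\frac1n\sum_{a=1}^{n-1}\operatorname{avg}_a r_k^2\;\le\;\frac1n\sum_{a=1}^{n-1}\Big(\frac{n^2}{a(n-a)}\Big)^{1/4}\operatorname{avg}_a r_k^2\;\lesssim\;\frac1k.$$
For the unanimity game and $k\le\sqrt n$, the left-hand side is $\gtrsim1/k$.

The upper bounds of both theorems are proved in Appendix A and the lower bounds in Appendix B.

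### 4.3 The Best Possible Sampling Error

Let $F(p)$ be the expected worth of a coalition that contains each player independently with probability $p$. Let $P_L$ be the Legendre polynomial of degree $L$ on $[0,1]$ with $P_L(1)=1$, and put
$$\gamma_L=\int_0^1F'(p)P_L(p)\,dp.$$

**Theorem 4.3.** Let $\nu$ be a capacity.

(a) For every $\mu$, even one chosen with knowledge of $\nu$,
$$V_k(\nu,\mu)\ge\frac{\gamma_k^2}{6k}.$$
The unanimity game has $\gamma_k\ge e^{-3}$ for all $k\le\sqrt n$.

(b) For all $k$, we have $V_k(\nu,\mu^{3/4})\lesssim1/k$.

Hence $\inf_\mu\max_\nu V_k(\nu,\mu)\asymp1/k$ for $k\le\sqrt n$.

Both bounds carry over to the actual error at finite budgets.

**Corollary 4.4.** There is an absolute constant $C$ such that the following hold.

(a) For the unanimity game, $k\le\sqrt n$, any $\mu$, and $T\ge CQ^3/\mu_*^2$, the MSE is $\gtrsim V_k/T\gtrsim1/(kT)$.

(b) For any capacity, $\mu=\mu^{3/4}$, $\delta\in(0,1)$, and $T\ge CQ^3n^2/\delta^2$, we have $\frac1n\|\hat\phi-\phi\|^2\le C/(\delta kT)$ with probability at least $1-\delta$.

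Theorem 4.3(a) is proved in Appendix B, and the remaining claims in Appendix C.

## 5 Consequences for Existing Methods

### 5.1 Choosing the Degree

For the unanimity game, the gains have order $1/k$ throughout $k\le\sqrt n$. There is no degree in this range at which they collapse, and halving $R_1$ requires $k=n^{\Omega(1)}$.

The lower bound on the sampling error also applies to games that saturate early, as learning curves in data valuation may do. Suppose $F(p_0)\ge3/4$ at $p_0=1/(4k(k+1))$. The function $F'$ is a probability density, while $|P_k(0)|=1$, $|P_k|\le1$, and $|P_k'|\le k(k+1)$. Hence $|\gamma_k|\ge\frac9{16}-\frac14$, and $V_k\gtrsim1/k$ for every $\mu$.

### 5.2 Comparison of Sampling Schemes

**Corollary 5.1.** For $k\le\sqrt n$ and $k<n/2$, the maximum of $V_k(\nu,\mu^\beta)$ over capacities has the following order.

| Size distribution | $\beta$ | Worst-case $V_k$ |
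|---|---|---|
| Uniform, recommended for *PolySHAP* | $0$ | $\log(1+n/k^2)$ |
| Shapley kernel | $1$ | $(\log n)/k$ |
| Theorem 4.3 | $3/4$ | $1/k$, which is optimal |

For $k\le n^{1/3}$, the last row improves on the first by a factor of order $k\log n$.

As published, *SVA*$k_{\text{ADD}}$ samples without replacement and keeps the weights $w_A$ without dividing by the sampling probabilities. It also evaluates all coalitions of sizes $1,2,n-2,n-1$. The next example shows why we have analyzed the importance-weighted version.

**Proposition 5.2.** Let $k\le4$ and $4\mid n$. Consider the capacity
$$\nu(A)=\begin{cases}\frac14+\frac12\mathbf 1[1\in A]&\text{if }n/4\le a\le3n/4,\\ a/n&\text{otherwise.}\end{cases}$$
Let $\mathcal M$ be any family of at most $2^{0.8n}$ proper nonempty coalitions that contains those of sizes $1,2,n-2,n-1$. Let $g$ minimize $\sum_{A\in\mathcal M}w_A(\nu(A)-g(A))^2$ under the constraints of Definition 3.1. Then $\phi_1(\nu)\ge1/4$, but $\phi_1(g)\to0$ as $n\to\infty$, uniformly in $\mathcal M$ and $g$.

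Both statements are proved in Appendix C.

## 6 Conclusion

For capacities and $k\le\sqrt n$, a $k$-additive least squares fit to independent, importance-weighted samples can reduce the worst-case first-order MSE by a factor of order $k$ relative to the best additive fit, and by no more. Attaining this rate requires only a change of the size distribution. The objective value can fall much more slowly, so it can understate the benefit of a higher degree.

**Limitations and future work.** Our lower bounds concern this family of estimators, not arbitrary algorithms. The variance results assume independent draws and do not cover sampling without replacement. Neither the constants nor the budgets in Corollary 4.4 are optimized, and we make no empirical claim for small $n$. Finding the sharp constant in Theorem 4.1(a) remains open.

## A Theoretical Analysis: Upper Bounds

We treat the inclusion probability $p$ as an additional variable, which diagonalizes the fitting problem. Throughout, $\nu$ is a capacity, and integrals are over $p\in[0,1]$ unless stated otherwise. We use the following notation.

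- Coalitions are vectors $x\in\{0,1\}^n$. We put $q=1-p$ and $\sigma=pq$. Under $\mathbb E_p$, the $x_i$ are independent with mean $p$.
- $\Delta_iY=Y|_{x_i=1}-Y|_{x_i=0}$.
- A function $Y(p,x)$ has the $p$-biased Fourier expansion $Y=\sum_Sy_S(p)\chi_S$, where $\chi_S=\prod_{i\in S}(x_i-p)$. We always write $m=|S|$, so $\mathbb E_pY^2=\sum_S\sigma^my_S^2$. The coefficients of $\nu$ are $\nu_S$, with $\nu_\emptyset=F$.
- $\mathcal F_k$ consists of the $Y$ with polynomial coefficients satisfying $\deg y_S\le k-m$. It is spanned by the $p^j\prod_{i\in S}x_i$ with $j+m\le k$.
- $\mathcal F_k^0\subset\mathcal F_k$ is defined by $y_\emptyset(0)=y_\emptyset(1)=0$, that is, $Y(0,\emptyset)=Y(1,N)=0$. Omitting $k$ means taking the union over $k$.
- $\langle Y,W\rangle=\int\mathbb E_p[YW]$, with norm $\|\cdot\|$. On $\mathcal F^0$ we also use $[Y,W]=\int\mathbb E_p[YW]/\sigma$. For games vanishing at $\emptyset$ and $N$, the latter equals $\sum_Aw_AY(A)W(A)$.
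- $\mathcal E(Y)=\int\sum_i\mathbb E_p(\Delta_iY)^2=\sum_Sm\int\sigma^{m-1}y_S^2$.

Three operators act on each coefficient separately:
$$\begin{aligned}
D&=\partial_p+\textstyle\sum_i\Delta_i,&y_S&\mapsto y_S',\\
\Gamma&=\textstyle\sum_i(x_i-p)\Delta_i,&y_S&\mapsto my_S,\\
B&=-\sigma D-(q-p)\Gamma,&y_S&\mapsto-\sigma^{1-m}(\sigma^my_S)'.
\end{aligned}$$
In particular, $\frac d{dp}\mathbb E_pY=\mathbb E_pDY$. The operator $B$ maps $\mathcal F$ into $\mathcal F^0$, and integration by parts gives
$$[BY,W]=\langle Y,DW\rangle\qquad(Y\in\mathcal F,\ W\in\mathcal F^0).\tag2$$
Since $0\le\Delta_i\nu\le1$, we have
$$\int\sum_i\mathbb E_p\Delta_i\nu=\int F'=1,\qquad\mathcal E(\nu)\le1.\tag3$$

### A.1 Diagonalizing the Fit

For $l=L+1\ge1$, let $\mathcal K_l$ be spanned by the functions $P_L^{(m-1)}\chi_S$ with $1\le m\le l$ and, if $l\ge2$, by $\int_0^pP_L$. The superscript denotes a derivative. Put
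$$M=BD+\Gamma(\Gamma-1),\qquad\lambda_l=l(l-1),\qquad h(A)=\nu(A)-a/n.$$

**Lemma A.1.** The operator $M$ equals $\lambda_l$ on $\mathcal K_l$, and $\mathcal F_k^0=\bigoplus_{l\le k}\mathcal K_l$ is orthogonal for $[\cdot,\cdot]$. Let $Z_l$ be the component of $h$ in $\mathcal K_l$, and let $G_l=[Z_l,Z_l]$. Then
$$r_k=\sum_{l>k}Z_l,\qquad R_k=\sum_{l>k}G_l,\qquad\mathbb E_pZ_{L+1}=(2L+1)\gamma_L\int_0^pP_L\quad(L\ge1).\tag4$$

**Proof.** Legendre's equation and its derivatives read
$$(\sigma^mP_L^{(m)})'=-\big(\lambda_l-m(m-1)\big)\sigma^{m-1}P_L^{(m-1)}\qquad(1\le m\le l).$$
This gives the eigenvalue for $m\ge1$. It also gives $\int_0^pP_L=-\sigma P_L'/\lambda_l$, and with it the eigenvalue for $m=0$. By (2), $M$ is self-adjoint, so the $\mathcal K_l$ are orthogonal. Comparing degrees in each coefficient shows that those with $l\le k$ span $\mathcal F_k^0$.

For $W\in\mathcal F_k^0$, form a game $\widetilde W$ by replacing $p^j$ with $\prod_{i<j}\frac{a+i}{n+i}$ in each monomial. This game is $k$-additive and vanishes at $\emptyset$ and $N$. The beta integral and the optimality of $\nu_k$ give
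$$[r_k,W]=\sum_Aw_Ar_k(A)\widetilde W(A)=0.$$
As $h-r_k\in\mathcal F_k^0$, the first two formulas in (4) follow. The third follows from the Legendre expansion $F'-1=\sum_{L\ge1}(2L+1)\gamma_LP_L$. ∎

The projection onto $\mathcal K_l$ acts orthogonally on each coefficient separately. In particular, $\Gamma$ and $BD$ preserve $\mathcal K_l$.

For $0\le j\le L$, let $f_{L,j}$ be the probability density on $[0,1]$ proportional to $\sigma^j(P_L^{(j)})^2$. If $Z\in\mathcal K_{L+1}$ and $Y=DZ$, then:

- $\sigma^{m-1}z_S^2$ is a multiple of $f_{L,|m-1|}$, and is zero for $m>L+1$;
- $\sigma^my_S^2$ is a multiple of $f_{L,m}$, and is zero for $m>L$.

**Lemma A.2.** For $L\ge1$ and $\varepsilon>0$:

(i) $f_{L,j}\le2L+1$.

(ii) $\int f_{L,j}/\sigma=2(2L+1)/j$ for $j\ge1$.

(iii) $\int f_{L,j}/(\sigma+\varepsilon)\le\int\sigma^{-1/2}/(\sigma+\varepsilon)\le2\pi/\sqrt\varepsilon$, and $\int\sigma^{-1/3}f_{L,j}\lesssim1$.

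**Proof.** Put $t=2p-1$. In terms of associated Legendre functions, $f_{L,j}=(2L+1)\frac{(L-j)!}{(L+j)!}\mathsf P_L^j(t)^2$. Claims (i) and (ii) follow from the classical identities (Olver et al. 2010, §§14.17–14.18)
$$\sum_{j=-L}^Lf_{L,|j|}=2L+1,\qquad\int_{-1}^1\frac{\mathsf P_L^j(t)^2}{1-t^2}\,dt=\frac{(L+j)!}{j\,(L-j)!}.$$

For (iii), we show that $\int t^{2i}f_{L,j}\le\int t^{2i}\sigma^{-1/2}$ for all $i\geq0$. For $j=0$, this follows from Bernstein's inequality $P_L^2\le1/(\pi L\sqrt\sigma)$ (Szegő 1975, Theorem 7.3.3).

For fixed $j\ge1$, multiplication by $t$ is tridiagonal in the normalized functions $(\mathsf P_L^j)_{L\ge j}$. Its diagonal is zero, and its off-diagonal entries are $\sqrt{(L^2-j^2)/(4L^2-1)}\le1/2$. Counting closed walks of length $2i$ gives
$$\int t^{2i}f_{L,j}\le\binom{2i}i4^{-i}=\frac1\pi\int t^{2i}\sigma^{-1/2}.$$

Since $\sigma=(1-t^2)/4$, both $1/(\sigma+\varepsilon)$ and $\sigma^{-1/3}$ are power series in $t^2$ with nonnegative coefficients. It remains to note that $\int\sigma^{-1/2}/(\sigma+\varepsilon)=\pi/\sqrt{\varepsilon(\varepsilon+1/4)}$ and $\int\sigma^{-5/6}<\infty$. ∎

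### A.2 Two Inequalities from Monotonicity

**Lemma A.3.** Let $Y\in\mathcal F$ or $Y\in\sigma^{2/3}\mathcal F$. Then, for $0<p<1$,
$$2\,\mathbb E_p[\nu Y\,DY]\le\frac d{dp}\mathbb E_p[\nu Y^2]+\sum_i\mathbb E_p(\Delta_iY)^2.\tag5$$
Moreover,
$$\langle D\nu,Y\rangle^2\le y_\emptyset(1)^2+\mathcal E(Y)+2\int\frac{\mathbb E_p[\nu Y\,BY]}\sigma.\tag6$$

**Proof.** For $s\in\{p,q\}$, put $D_s=\partial_p+\sum_ic_i\Delta_i$, where $c_i=s/p$ if $x_i=1$ and $c_i=(1-s)/q$ otherwise. Then $D_p=D$ and $D_q=-B/\sigma$.

In the $i$-th summand below, superscripts give the value of $x_i$, and $\delta=Y^1-Y^0$. Differentiating and substituting $\partial_pY=D_sY-\sum_ic_i\Delta_iY$ yields
$$\begin{aligned}
&\frac d{dp}\mathbb E_p[\nu Y^2]-2\,\mathbb E_p[\nu YD_sY]\\
&\quad=\sum_i\mathbb E_p\Big[\nu^1\big((Y^1)^2-2sY^1\delta\big)-\nu^0\big((Y^0)^2+2(1-s)Y^0\delta\big)\Big]\\
&\quad=\sum_i\mathbb E_p\Big[\Delta_i\nu\,(Y^1-s\delta)^2-\delta^2\big(s^2\nu^1-(1-s)^2\nu^0\big)\Big].
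\end{aligned}$$
The last step completes both squares, using $Y^1-s\delta=Y^0+(1-s)\delta$. The factor $s^2\nu^1-(1-s)^2\nu^0$ is at most one. Taking $s=p$ and using $\Delta_i\nu\ge0$ proves (5).

For $s=q$, the expression $Y^1-s\delta=pY^1+qY^0$ is the mean of $Y$ over $x_i$. As $\Delta_i\nu$ does not depend on $x_i$, Cauchy–Schwarz and (3) give
$$\langle D\nu,Y\rangle^2\le\int\sum_i\mathbb E_p\big[\Delta_i\nu\,(pY^1+qY^0)^2\big].$$
Integrating the identity now proves (6). All terms are integrable, because $\mathbb E_p[\nu Y\,BY]$ is either a polynomial vanishing at $0$ and $1$, or $\sigma^{4/3}$ times a polynomial. ∎

### A.3 Proof of the Upper Bounds in Theorem 4.1

Fix $l\ge2$. Write $Z=Z_l$, $G=G_l$, $Y=DZ$, and $U=\Gamma(\Gamma-1)Z$. Then $BY=\lambda_lZ-U\in\mathcal K_l$, so (2) gives
$$\lambda_lG=\|Y\|^2+[Z,U].$$
For $m\ge2$, the coefficient $z_S$ is an orthogonal projection of $\nu_S$, and it vanishes for $m>l$. Hence $0\le[Z,U]\le l\,\mathcal E(\nu)\le l$, and
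$$\|Y\|^2\le\lambda_lG\le\|Y\|^2+l.\tag7$$
Since $Dh=D\nu-1$ and $\langle1,Y\rangle=z_\emptyset(1)-z_\emptyset(0)=0$, we also have
$$\|Y\|^2=[BY,Z]=[BY,h]=\langle D\nu,Y\rangle.$$
Thus (6) becomes
$$\|Y\|^4\le y_\emptyset(1)^2+\mathcal E(Y)-2\int\frac{\mathbb E_p[\nu YU]}\sigma+\lambda_l\int\frac{2\,\mathbb E_p[\nu Z\,DZ]}\sigma.\tag8$$
We show that the right-hand side is $\lesssim l^3G$.

*First two terms.* Lemma A.2(i) and (ii) bound their sum by $4l\|Y\|^2\le4l^3G$.

*Third term.* Lemma A.2(ii) gives
$$\|U/\sigma\|^2=\sum_{S:\,2\le m\le l}m^2(m-1)^2\,\frac{2(2l-1)}{m-1}\int\sigma^{m-1}z_S^2\le4l^4G.$$
The term is therefore at most $2\|Y\|\,\|U/\sigma\|\le4l^3G$.

*Last term.* Set $\varepsilon=l^{-2}$ and split
$$\frac1\sigma=\frac1{\sigma+\varepsilon}+\frac\varepsilon{\sigma(\sigma+\varepsilon)}.$$
For the first part, apply (5) to $Z$ and integrate by parts. The boundary terms vanish because $Z\in\mathcal F^0$. Using $|\sigma'|\le1$, we obtain
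$$\int\frac{2\,\mathbb E_p[\nu Z\,DZ]}{\sigma+\varepsilon}\le\int\frac{\mathbb E_pZ^2}{(\sigma+\varepsilon)^2}+\int\frac{\sum_i\mathbb E_p(\Delta_iZ)^2}{\sigma+\varepsilon}\le\sum_S(1+m)\int\frac{\sigma^{m-1}z_S^2}{\sigma+\varepsilon}\lesssim lG.$$
The last step uses Lemma A.2(iii) for $m\le1$, and (ii) with $(m+1)/(m-1)\le3$ for $m\ge2$.

For the second part, Lemma A.2(i) gives $\mathbb E_pZ^2\le2lG\sigma$ and $\mathbb E_pY^2\le2l^3G$. Hence
$$\int\frac{2\varepsilon\,\mathbb E_p|ZY|}{\sigma(\sigma+\varepsilon)}\le4G\int\frac{\sigma^{-1/2}}{\sigma+\varepsilon}\le8\pi lG.$$

Altogether $\|Y\|^4\lesssim l^3G$. By (7), $lG\lesssim\sqrt{lG}+1$, and therefore
$$G_l\lesssim1/l.\tag9$$
This is the upper bound in (a).

For (b), the bounds $0\le D\nu\le n$ and (3) imply $\|Dh\|^2\le n$. Consequently,
$$\sum_l\lambda_lG_l=[h,Mh]=\|Dh\|^2+[h,\Gamma(\Gamma-1)h]\le n+n\,\mathcal E(\nu)\le2n.$$
Thus $R_k\le2n/k^2$, which settles $k\ge\sqrt n$. For smaller $k$, add (9) over $k<l\le\lceil\sqrt n\rceil$ to $R_{\lceil\sqrt n\rceil}\le2$. ∎

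### A.4 An Auxiliary Approximation

Write $\langle Y,W\rangle_*=\int\sigma^{-1/3}\mathbb E_p[YW]$, with norm $\|\cdot\|_*$.

**Lemma A.4.** For every $K\ge1$ there is $g\in\mathcal F_K$ with $\|\nu-g\|_*^2\le7/K$.

**Proof.** Let $\Lambda_0$ act on coefficients by
$$y\mapsto-\sigma^{1-c}(\sigma^cy')'=-\sigma y''-c\sigma'y',\qquad c=m+\tfrac23.$$
This is the Jacobi operator for the weight $\sigma^{c-1}$. Its eigenvalue on the orthogonal polynomial of degree $j$ is $j(j+2c-1)$. Hence $\Lambda=\Lambda_0+\Gamma(\Gamma+\frac13)$ has eigenvalue $l(l+\frac13)$, where $l=j+m$. These operators commute, and $0\le\Lambda_0\le\Lambda$ and $\Gamma^2\le\Lambda$.

Let $g$ be the $*$-orthogonal projection of $\nu$ onto $\mathcal F_K$. Put $e=\nu-g$, $E=\|e\|_*^2$, and $u=\Lambda^{-1}e\in\mathcal F$. Only components with $l>K$ occur in $e$ and $u$. Therefore
$$\|\Lambda_0u\|_*^2\le E,\qquad\|\sqrt\sigma\,Du\|_*^2=\langle u,\Lambda_0u\rangle_*\le E/K^2.\tag{10}$$

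We also need a Hardy inequality. For a single coefficient $y$, integration by parts gives
$$-\int\sigma^{c-1}(\Lambda_0y)\,\sigma'y'=\frac c2\int\sigma^{c-1}(\sigma'y')^2+\int\sigma^c(y')^2.$$
Cauchy–Schwarz and $m\le c$ imply $\|\sigma'\Gamma Du\|_*\le2\|\Lambda_0u\|_*$. As $(\sigma')^2+4\sigma=1$,
$$\|\Gamma Du\|_*^2\le4\|\Lambda_0u\|_*^2+4\langle u,\Gamma^2\Lambda_0u\rangle_*\le8E.\tag{11}$$

Now set $Y=\sigma^{2/3}Du$, so that $BY=\sigma^{2/3}\Lambda_0u$ and $y_\emptyset(1)=0$. By (6), (10), and (11),
$$\langle D\nu,Y\rangle^2\le\langle\Gamma Du,\sigma^{2/3}Du\rangle_*+2\langle\nu\sigma^{2/3}Du,\Lambda_0u\rangle_*\le5E/K.$$
Finally,
$$E=\langle\nu,\Lambda u\rangle_*=\langle D\nu,Y\rangle+\langle e,\Gamma(\Gamma+\tfrac13)\Lambda^{-1}e\rangle_*.$$
Since $m\le l$ and $l>K$, the last term is at most $\langle e,\Gamma e\rangle_*/K\le\langle\nu,\Gamma\nu\rangle_*/K\le\mathcal E(\nu)/K$. Thus $KE\le\sqrt{5KE}+1$, which gives $KE\le7$. ∎

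### A.5 Proof of the Upper Bound in Theorem 4.2

Write $r=r_k$. We first prove
$$\int\sigma^{-1/4}\,\mathbb E_pr^2\lesssim1/k.\tag{12}$$

*Near the endpoints.* Consider the region $\sigma\le16/k^2$, which is the whole interval if $k\le8$. For $S\ne\emptyset$, the coefficient $r_S$ is an orthogonal projection of $\nu_S$. This includes $m=1$, because the projection removes the constant $1/n$ by which $h_S$ and $\nu_S$ differ. Hence
$$\sum_{S\ne\emptyset}\int\sigma^{m-1}r_S^2\le\mathcal E(\nu)\le1,$$
and these coefficients contribute $\lesssim k^{-3/2}$ on the region.

By (4), $\mathbb E_p\nu_k$ has derivative $\sum_{L<k}(2L+1)\gamma_LP_L$. This is at most $k^2$ in absolute value, since $|\gamma_L|\le1$. Also, $\mathbb E_p\nu_k$ equals $0$ and $1$ at the two endpoints. So $|\mathbb E_pr|\le1+k^2\min(p,q)\le33$ on the region, and the coefficient $S=\emptyset$ contributes $\lesssim k^{-3/2}$ as well.

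*Away from the endpoints.* For an integer $1\le d\le k/8$, write $2p-1=\cos\theta$ and put
$$\omega(p)=\Big(\frac{\sin d\theta}{d\sin\theta}\Big)^4,\qquad\langle Y,W\rangle_\omega=\int\omega\,\mathbb E_p[YW].$$
This $\omega$ is a polynomial of degree $4d-4$. Since $\sin^2\theta=4\sigma$, it satisfies $\omega\ge(2/\pi)^4$ where $\sigma\le1/(4d^2)$, and $\omega\le\min\{1,(d^2\sigma)^{-2}\}$ everywhere. In particular,
$$\omega\le d^{-2/3}\sigma^{-1/3},\qquad\sigma\omega\le d^{-8/3}\sigma^{-1/3}.\tag{13}$$

Take $K=k-4d\ge k/2$ and $g$ from Lemma A.4. Put
$$W=\sum_{K<l\le k}Z_l,\qquad W'=\sum_{k<l\le k+4d}Z_l,$$
so that $r=(\nu-g)-(\nu_K-g)-W$. For any $Y\in\mathcal F$ we have $\langle r,Y\rangle_\omega=[r,\sigma\omega Y]$. Here $\sigma\omega(\nu_K-g)\in\mathcal F_k^0$ and $\sigma\omega W\in\mathcal F_{k+4d}^0$. Lemma A.1 therefore gives
$$\|r\|_\omega^2=\langle r,\nu-g\rangle_\omega-\langle W',W\rangle_\omega,$$
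and hence
$$\|r\|_\omega^2\le\|\nu-g\|_\omega^2+2\|W\|_\omega\|W'\|_\omega.$$

By (13) and Lemma A.4, the first term is $\lesssim d^{-2/3}/k$. By (13), Lemma A.2(iii), and (9), each $l>K$ satisfies
$$\|Z_l\|_\omega^2\le d^{-8/3}\int\sigma^{-1/3}\,\frac{\mathbb E_pZ_l^2}\sigma\lesssim d^{-8/3}G_l\lesssim\frac{d^{-8/3}}k.$$
Each of $W$ and $W'$ has $4d$ summands, so $\|r\|_\omega^2\lesssim d^{-2/3}/k$.

The region $1/(16d^2)<\sigma\le1/(4d^2)$ thus contributes $\lesssim d^{1/2}\|r\|_\omega^2\lesssim d^{-1/6}/k$ to (12). As $d$ runs through the powers of two up to $k/8$, these regions cover $\sigma>16/k^2$. Summing the geometric series proves (12).

*Return to coalition sizes.* If $p$ is uniform, then $a$ is uniform on $\{0,\dots,n\}$. Given $a$, the variable $p$ has the law $\mathrm{Beta}(a+1,n-a+1)$. For $0<a<n$,
$$\mathbb E[\sigma\mid a]=\frac{(a+1)(n-a+1)}{(n+2)(n+3)}\le\frac{4a(n-a)}{n^2}.$$
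Jensen's inequality for $\sigma\mapsto\sigma^{-1/4}$ turns (12) into the claimed bound. ∎

## B Theoretical Analysis: Lower Bounds

### B.1 Proof of the Lower Bounds in Theorem 4.1

*The unanimity game.* Here $F(p)=p^n$. For $L\le\sqrt n$, Rodrigues' formula gives
$$\gamma_L=\prod_{j=1}^L\frac{n-j}{n+j}\ge\exp\Big(-\frac{L(L+1)}{n-L}\Big)\ge e^{-3}.\tag{14}$$
Let $z=\mathbb E_pZ_{L+1}$. By (2) and (4), $\lambda_{L+1}[z,z]=\int(z')^2=(2L+1)\gamma_L^2$. Therefore $G_{L+1}\ge[z,z]\ge\gamma_L^2/L$, which proves the lower bound in (a). Summation gives
$$R_k\gtrsim\log(\sqrt n/k)\qquad(k\le\sqrt n).\tag{15}$$

*Threshold games.* Let $\nu(A)=\mathbf 1[a\ge b]$ with $1\le b\le n$. By uniqueness its fits are symmetric, so they are polynomials in $a$. Put $s_a=a(n-a)$. On functions of $a$ that vanish at $0$ and $n$, define
$$(M_0f)(a)=-s_a\big(f(a+1)-2f(a)+f(a-1)\big).$$
This operator is self-adjoint for $[f,g]=n\sum_{a=1}^{n-1}f(a)g(a)/s_a$, with
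$$[f,M_0f]=n\sum_{a=0}^{n-1}\big(f(a+1)-f(a)\big)^2.$$
It preserves the polynomials of degree $l$ that vanish at $0$ and $n$, and multiplies their leading coefficient by $\lambda_l$. Hence $M_0Z_l=\lambda_lZ_l$.

The function $M_0h$ equals $-s_{b-1}$ at $b-1$, equals $s_b$ at $b$, and vanishes elsewhere. With $s=s_{b-1}+s_b$, we obtain
$$\sum_l\lambda_lG_l=n-1,\qquad\sum_l\lambda_l^2G_l=ns,\qquad\sum_l\lambda_l^3G_l=n(s_{b-1}^2+s^2+s_b^2)\le2ns^2.$$
As $b$ grows, $s$ starts at $n-1$, increases by at most $2n$ per step, and reaches at least $n^2/2-1$. For $k<n/2$ we can thus choose $b$ with $2k^2\le s\le2k^2+2n$. By Hölder's inequality,
$$\frac{ns}2\le ns-k^2n\le\sum_{l>k}\lambda_l^2G_l\le R_k^{1/3}(2ns^2)^{2/3}.$$
So $R_k\ge n/(32s)\ge n/(64(k^2+n))$. The larger of this bound and (15) is $\gtrsim\log(1+n/k^2)$, which proves (b). ∎

### B.2 Proof of Theorem 4.3(a) and the Lower Bound in Theorem 4.2

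Let $\rho(p)=\mathbb E_pr_k$. It vanishes at both endpoints, and $\rho'=\sum_{L\ge k}(2L+1)\gamma_LP_L$ by (4).

Let $\Psi'$ be the Chebyshev polynomial of degree $k-1$ in the variable $2p-1$. Then $|\Psi'|\le1$, and an antiderivative $\Psi$ has leading coefficient at least $4^k/(8k)$. The leading coefficient of $P_k$ is $\binom{2k}k\le4^k/\sqrt{\pi k}$. By orthogonality,
$$\int|\rho|\ge\Big|\int\rho\Psi'\Big|=\Big|\int\rho'\Psi\Big|\ge\frac{|\gamma_k|\,4^k}{8k\binom{2k}k}\ge\frac{\sqrt\pi\,|\gamma_k|}{8\sqrt k}.$$
Since $\int\mathbb E_p|r_k|=\frac1{n+1}\sum_a\operatorname{avg}_a|r_k|$, it follows that
$$\Big(\frac1n\sum_{a=1}^{n-1}\operatorname{avg}_a|r_k|\Big)^2\ge\frac{\pi\gamma_k^2}{64k}.\tag{16}$$
Together with Cauchy–Schwarz and (14), this proves the lower bound in Theorem 4.2.

For any $\mu$, applying Cauchy–Schwarz to (1) and using $a(n-a)\le n^2/4$ gives
$$V_k\ge\Big(\sum_{a=1}^{n-1}\frac{\operatorname{avg}_a|r_k|}{\sqrt{a(n-a)}}\Big)^2\ge4\Big(\frac1n\sum_{a=1}^{n-1}\operatorname{avg}_a|r_k|\Big)^2.$$
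By (16), this is at least $\pi\gamma_k^2/(16k)\ge\gamma_k^2/(6k)$. ∎

## C Analysis of the Sampled Problem

**Proof of Lemma 3.2.** Put $c_A=\mathbf 1_A-\frac an\mathbf 1_N$, so that $\|c_A\|^2=a(n-a)/n$. For a game $f$ vanishing at $\emptyset$ and $N$, Shapley's formula reads
$$\phi(f)=\sum_Aw_Af(A)c_A.$$
For $v\perp\mathbf 1_N$, the additive game $f_v(A)=\sum_{i\in A}v_i$ therefore satisfies $[f_v,f]=v\cdot\phi(f)$. As $\phi(f_v)=v$, the map $v\mapsto f_v$ is an isometry with adjoint $\phi$. Hence $\phi$ is a contraction on such games, and $\phi(r_k)=0$.

Work in the space of $k$-additive games vanishing at $\emptyset$ and $N$, with the norm induced by $[\cdot,\cdot]$. Let $\kappa_A$ represent evaluation at $A$. Then $\phi(\kappa_A)=c_A$ and $\sum_Aw_A\kappa_A\otimes\kappa_A=I$. Taking traces and using symmetry among coalitions of equal size gives
$$w_A\|\kappa_A\|^2\le Q\Big/\binom na,\qquad\text{that is,}\qquad\|\kappa_A\|^2\le Q\|c_A\|^2.$$

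The normal equations of the sampled fit $\hat g$ are $\Sigma(\hat g-\nu_k)=\xi$, where
$$\Sigma=\frac1T\sum_t\frac{w_{A_t}}{\mu_{A_t}}\,\kappa_{A_t}\otimes\kappa_{A_t},\qquad\xi=\frac1T\sum_t\frac{w_{A_t}}{\mu_{A_t}}\,r_k(A_t)\,\kappa_{A_t}.$$
Here $\mathbb E\Sigma=I$ and $\mathbb E\xi=0$. Let $\bar X=\phi(\xi)$, which is the sample mean of $X(A)=w_Ar_k(A)c_A/\mu_A$. Then
$$\mathbb E\|\bar X\|^2=\frac{nV_k}T,\qquad\mathbb E\|\xi\|^2\le\frac{QnV_k}T,\qquad\mathbb E\|\Sigma-I\|_F^2\le\frac{Q^2}{T\mu_*}.$$
By Markov's inequality, with probability at least $1-\delta$ both $\|\xi\|^2$ and $\|\Sigma-I\|_F^2$ are at most $2/\delta$ times these bounds. On this event $\|\Sigma-I\|_F\le1/2$, and
$$\|\hat\phi-\phi-\bar X\|^2\le\|(\Sigma^{-1}-I)\xi\|^2\le4\|\Sigma-I\|_F^2\|\xi\|^2\le\frac{16Q^3}{\delta^2T\mu_*}\cdot\frac{nV_k}T.$$
The assumption on $T$ completes the proof. ∎

**Proof of Theorem 4.3(b) and Corollary 5.1.** Substitution in (1) gives
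$$V_k(\nu,\mu^\beta)=C_\beta\sum_{a=1}^{n-1}(a(n-a))^{\beta-1}\operatorname{avg}_a r_k^2,\qquad C_\beta=\sum_{a=1}^{n-1}(a(n-a))^{-\beta}.$$
For $\beta=0$ this equals $\frac{n-1}nR_k$, and Theorem 4.1 applies. For the other two cases, $C_1\asymp(\log n)/n$ and $C_{3/4}\asymp n^{-1/2}$, and Theorem 4.2 applies. ∎

**Proof of Corollary 4.4.** For (b), combine Theorem 4.3(b), Markov's inequality for $\|\bar X\|^2$, and Lemma 3.2 with parameters $1$ and $\delta/2$.

For (a), put $v=nV_k=\mathbb E\|X\|^2$. The residual of the unanimity game depends only on $a$, so
$$\|X(A)\|^2\le\frac n{a(n-a)}\,\frac{r_k(A)^2}{\mu_*^2}\le\frac{R_k}{\mu_*^2}.$$
We have $R_k\lesssim\log n$ and $v\gtrsim n/k\ge\sqrt n$. Hence $\|X\|^2\le Tv$ when $C$ is large enough, and
$$\mathbb E\|\bar X\|^4\le3v^2/T^2+\mathbb E\|X\|^4/T^3\le4v^2/T^2.$$
By the Paley–Zygmund inequality, $\|\bar X\|^2\ge v/(2T)$ with probability at least $1/16$. Lemma 3.2 with $\varepsilon=1/2$ and $\delta=1/32$ then gives $\|\hat\phi-\phi\|\ge\frac15\sqrt{v/T}$ with probability at least $1/32$. ∎

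**Proof of Proposition 5.2.** In a random order of the players, the number of predecessors of player 1 lies in $[n/4,3n/4-1]$ with probability $1/2$. Its marginal contribution is then $1/2$, so $\phi_1(\nu)\ge1/4$.

The feasible game $a/n$ differs from $\nu$ only at sizes in $[n/4,3n/4]$, and by at most one. At these sizes $w_A\le2^{-0.81n}$ for large $n$, since the binary entropy of $1/4$ exceeds $0.81$. The objective value of $g$ is thus at most $2^{-0.01n}$.

At sizes $1,2,n-2,n-1$ we have $\nu(A)=a/n$ and $w_A\ge n^{-2}$. Hence $f=g-a/n$ satisfies $|f|\le n2^{-0.005n}$ at all sizes at most $2$ or at least $n-2$.

As $f$ is $4$-additive, $\psi(p)=\mathbb E_p\Delta_1f$ has degree at most three. Owen's (1972) formula and Hermite quadrature give the end-layer rule of Uribarri and Matakos (2026):
$$\phi_1(f)=\int\psi=\frac{\psi(0)+\psi(1)}2+\frac{\psi'(0)-\psi'(1)}{12}.$$
Each of these four numbers is a signed sum of at most $4n$ values of $f$ at the sizes just bounded. Therefore $\phi_1(g)=1/n+O(n^22^{-0.005n})$. ∎
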